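# IMPLICIT REGULARIZATION IS POLYNOMIALLY MORE ACCURATE THAN TOTAL VARIATION ON BOX IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) on a difference-of-squares factorization of local image differences was recently proposed as an inexpensive substitute for total variation (TV) regression. We prove that it can be more accurate than TV by a polynomial factor. Let the coefficient image have $p$ voxels in dimension $d$ and be constant on a fixed number of axis-parallel boxes, and ignore logarithmic factors. With $d\ge3$ and $p^{1-2/d}\lesssim n\le p/2$ Gaussian observations, TV has mean squared error at least $p^{1-2/d}/n$, even under oracle tuning. Early-stopped GD attains $(p^{1-2/d}/n)^{d/2}$. In denoising, GD attains the parametric rate $1/p$ in every dimension, whereas TV cannot improve on $p^{-3/4}$ for $d=2$ or $p^{-2/d}$ for $d\ge3$. In the plane, GD attains the rate $1/n$ from polylogarithmically many random observations. The bounds hold for individual discrete iterates after polynomially many steps, given a large consistency weight and a small initialization. A constant initialization suffices in the plane and for a three-dimensional cuboid. One fixed tapered initialization covers all box images in all dimensions.

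## 1 INTRODUCTION

In scalar-on-image regression, a response depends linearly on an image-valued predictor, and the unknown coefficient is itself an image. The standard way to recover its homogeneous regions and sharp boundaries is to penalize total variation (Rudin et al., 1992; Wang & Zhu, 2017). Anonymous (2026) instead writes the local differences as $u^{\odot2}-v^{\odot2}$ and runs GD on a smooth loss. That paper proves a slow prediction rate and shows that converged gradient flow selects a minimum-variation interpolant. Both results describe GD as an imitation of TV. Its experiments suggest more: on a three-dimensional cuboid, GD has about half the coefficient error of tuned TV.

Two lines of work bear on this observation. The first concerns explicit penalties. TV denoising is nearly minimax over bounded-variation classes (Hütter & Rigollet, 2016; Sadhanala et al., 2016), but its rate on planar rectangles is only $p^{-3/4}$ (Chatterjee & Goswami, 2021a; Zhang, 2026). Near-parametric rates have been obtained by changing the estimator to a tree or a mixed-difference penalty (Chatterjee & Goswami, 2021b; Ortelli & van de Geer, 2020). The second line concerns implicit regularization. For strong sparse signals, factored GD removes a logarithmic factor from the Lasso rate under restricted isometry (Vaškevičius et al., 2019; Zhao et al., 2022). Its small-initialization limit is the inverse scale space flow (Burger et al., 2006; Berthier & Pillaud-Vivien, 2026), whose oracle properties are known under irrepresentable conditions that exclude false selections (Osher et al., 2016; Huang et al., 2020). These results leave a basic question open: *with the same local differences, can implicit regularization attain a better exponent than the best-tuned explicit penalty?*

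We show that it can, on every nonconstant box image. Table 1 summarizes the rates. To our knowledge, this is the first polynomial separation between implicit and explicit TV regularization. GD is not given the boxes, and its output is neither refitted nor averaged.

Table 1: Mean squared error on box images, up to logarithmic factors.

| Setting | TV, lower bound | GD, upper bound |
|---|---|---|
| Denoising, $d=2$ | $p^{-3/4}$ | $p^{-1}$ |
| Denoising, $d\ge3$ | $p^{-2/d}$ | $p^{-1}$ |
| Gaussian design, $d\ge3$, $p^{1-2/d}\lesssim n\le p/2$ | $p^{1-2/d}/n$ | $(p^{1-2/d}/n)^{d/2}$ |
| Sub-Gaussian design, $d=2$, $n\gtrsim\log^9p$ | not treated | $n^{-1}$ |

The mechanism is the following. A penalty strong enough to suppress the noise also shrinks the jumps, so TV must compromise. GD restores the jumps at a time corresponding to a penalty of *constant* order, while the noise is still strongly suppressed. We prove this without recovering the partition. A geometric inequality charges the noise to the slack of the cell-averaged dual variable, and an energy argument shows that little of this slack is used along the path.

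Several ingredients come from earlier work. Cell averaging was shown to preserve TV subgradients by Kirisits et al. (2019), following Łasica et al. (2017). Multiscale Poincaré estimates are standard for TV (Needell & Ward, 2013). Dyadic refinement toward the ends of an interval is used in isotonic regression (Chatterjee et al., 2018), and concave position weights appear in change-point detection (Bleakley & Vert, 2011). Appendix A proves the upper bound and Appendix B the lower bound.

## 2 Problem Setup and Box Image Structure

Let $d\ge2$, $q\ge3$ and $p=q^d$. We identify the grid with the unit cube, divided into voxels of side $1/q$. A set $S$ of voxels has volume $|S|=\#S/p$. For images $f,g\in\mathbb R^p$, put $\langle f,g\rangle=f^\top g/p$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_{L^1}=\|f\|_1/p$. We observe
$$y=Xb^\star+\varepsilon\in\mathbb R^n$$
and measure error by $\|b-b^\star\|^2$.

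For the edge $e$ from voxel $i$ to its successor $i'$ along axis $j$, let $(Df)_e=f_{i'}-f_i$ and $x_e=i_j/q$. We use edge weights $\omega_e=\omega(x_e)$ with either the *uniform* profile $\omega\equiv1$ or the *tapered* profile $\omega(x)=1+x(1-x)$. The variation and the TV estimator are
$$J(f)=q^{1-d}\sum_e\omega_e|(Df)_e|,\qquad \widehat b_\lambda\in\arg\min_b\Big\{\frac{\|y-Xb\|_2^2}{2n}+\lambda J(b)\Big\}.\tag{1}$$
The uniform profile gives ordinary anisotropic TV.

Fix $0<\kappa<1$. We call $b^\circ$ a *box image*, written $b^\circ\in\mathcal B(\kappa)$, if:

- each axis is split into intervals of length at least $\kappa$, and $b^\circ$ is constant on the products of these intervals, called *cells*;
- $\|b^\circ\|_\infty\le1/\kappa$;
- values on adjacent cells are equal or differ by at least $\kappa$.

Sampling a fixed function that is constant on finitely many axis-parallel boxes gives such an image, with one $\kappa$ for all large $q$. A *cuboid* is a box image taking one value on a single cell and a different value elsewhere, with the partition generated by the faces of that cell.

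## 3 Gradient Descent with Difference Reparameterization

**Loss and updates.** We use the first-difference objective of Anonymous (2026). For an edge vector $w$, let $b(w)$ be $D^\dagger w$ plus the constant image fitted by least squares. With $P=I-DD^\dagger$,
$$\mathcal L(w)=\frac{\|y-Xb(w)\|_2^2}{2n}+\frac\gamma2\|Pw\|_2^2.\tag{2}$$
Its Hessian is $\widetilde X^\top\widetilde X+\gamma P$, where $\widetilde X=\Pi XD^\dagger/\sqrt n$ and $\Pi$ projects orthogonally to $X\mathbf 1$. Put $w_t=u_t^{\odot2}-v_t^{\odot2}$, $b_t=b(w_t)$ and $g_t=\nabla\mathcal L(w_t)$. The iteration is
$$u_{t+1}=u_t\odot(1-2\eta g_t),\qquad v_{t+1}=v_t\odot(1+2\eta g_t),\qquad u_{0,e}=v_{0,e}=\alpha^{\omega_e}.\tag{3}$$
The uniform profile gives the original initialization. Tapering changes only the starting point, and does not depend on the image.

**Parameters.** With $L=\log(1/\alpha^2)$ and a small constant $c_1$, we require
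$$L\ge n\log(nq),\qquad \gamma\ge\|\widetilde X\|_{\rm op}^2+n^2q^{2-d},\qquad 0<\eta\le\frac{c_1}{\gamma Lq^{d-1}}.\tag{4}$$
We stop anywhere in $[T,2T]$, where
$$T=\frac{\tau_*Lq^{d-1}}{4\eta},\qquad \tau_*=2^{14}d\,\kappa^{-d-4}.\tag{5}$$
With equality in (4), the number of iterations is polynomial in $n$ and $p$.

## 4 Theoretical Guarantees

We first bound the error of GD, then bound the error of TV from below, and finally compare the two.

**Assumption 1 (Noise).** $\mathbb E[\exp(z^\top\varepsilon)\mid X]\le\exp(\sigma^2\|z\|_2^2/2)$ for all $z\in\mathbb R^n$.

**Assumption 2 (Design).** Either $n=p$ and $X=I_p$ (denoising), or the rows of $X$ are independent copies of a centered vector $x$ with covariance $I_p/p$ and $\mathbb E\exp(x^\top f)\le\exp(K^2\|f\|^2/2)$ for all $f$.

For the random design, $\|b-b^\star\|^2$ is also the excess prediction risk. All constants depend only on $(d,\kappa,\sigma,K)$.

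### 4.1 A fast finite-step rate

**Theorem 1 (Accuracy of GD).** *There are constants $C_1,c_1,C$ with the following property. Suppose Assumptions 1–2 and (4) hold, $a:=\|b^\star-b^\circ\|\le1$ for some $b^\circ\in\mathcal B(\kappa)$, and*
$$r:=\frac{C_1q^{d-2}(\log q)^{2d+5}}{n}\le1.$$
*Then, with probability at least $1-1/q$, every iterate with $T\le t\le2T$ satisfies*
$$\|b_t-b^\star\|^2\le C\big(a^2+r^{1+\nu/2}+rq^{-\nu}\big),\tag{6}$$
*where one may take*

1. *$\nu=d-2$ for the tapered initialization;*
2. *$\nu=0$ for the uniform initialization;*
3. *$\nu=1$ for the uniform initialization if $d\ge3$ and $b^\circ$ is a cuboid.*

When $\nu=d-2$ and $a=0$, the bound is
$$\frac1n+\Big(\frac{p^{1-2/d}}{n}\Big)^{d/2}$$
up to logarithms. The uniform initialization attains this rate for all planar box images and for cuboids in dimension three. With Gaussian noise, estimating even one cell value costs order $1/n$. The rate is therefore minimax up to logarithms whenever $d=2$ or $n\gtrsim p$.

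**The effect of tapering.** The index $\nu$ counts directions in which the averaged dual variable is guaranteed to stay strictly feasible inside each cell. On a monotone staircase, uniform weights can leave no such slack. A strictly concave profile lies above its chords and so provides slack in every direction, wherever the cells are located.

### 4.2 A lower bound for explicit total variation

**Theorem 2 (Inaccuracy of TV).** *Let $b^\star\in\mathcal B(\kappa)$ be nonconstant, and let $\varepsilon\sim N(0,\sigma^2I_n)$ be independent of $X$, with $\sigma>0$. For either profile $\omega$, each statement below holds with probability tending to one as $q\to\infty$, uniformly in $b^\star$ and $n$.*

1. *Suppose $d\ge3$, the rows of $X$ are independent $N(0,I_p/p)$, and $q^{d-2}\le n\le p/2$. Simultaneously for all $\lambda\ge e^{-\sqrt q}$ and all minimizers,*
$$\|\widehat b_\lambda-b^\star\|^2\ge\frac{q^{d-2}}{n(\log q)^{3d+2}}.$$
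2. *Suppose $X=I_p$. Simultaneously for all $\lambda>0$, $\|\widehat b_\lambda-b^\star\|^2$ is at least $cp^{-3/4}$ if $d=2$, and at least $cp^{-2/d}$ if $d\ge3$.*

The bounds hold at each image and allow $\lambda$ to depend on the data and on $b^\star$. They also cover the tapered penalty, so the advantage of GD does not come from reweighting alone. The planar exponent is due to Chatterjee & Goswami (2021a), for constrained TV at vanishing noise, and to Zhang (2026), for deterministic $\lambda$ in the worst case. We include a short proof of the form needed here.

### 4.3 The separation

For $d\ge3$ and $n\le p/2$, the two theorems separate the errors by a factor $(n/p^{1-2/d})^{d/2-1}$, up to logarithms. This factor reaches $p^{1-2/d}$ when $n\asymp p$.

Consider the example in Appendix B.2 of Anonymous (2026): a cuboid on a $q\times q\times q$ grid, with $n=q^2$. The guarantee there is $q^{-1/2}$ up to logarithms. Under Gaussian sampling, Theorem 2 shows that TV cannot improve on $q^{-1}$. Theorem 1 gives $q^{-3/2}$ for GD with the uniform initialization and the parameters (4).

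## 5 Discussion

The minimum-variation limit of factored GD does not determine its statistical accuracy. On box images, early iterates are polynomially closer to the truth than the TV estimates.

Our conditions are conservative. The weight $\gamma$ is larger, and $\alpha$ and $\eta$ are smaller, than in the experiments of Anonymous (2026), so Theorem 1 does not cover those runs. The proof uses an isotropic design and treats $\kappa$ as fixed. Theorem 2 concerns (1), and not procedures that refit it. We have not shown that $r^{d/2}$ is sharp for GD when $d\ge3$ and $n\ll p$, or that tapering is necessary. Separations for curved boundaries and higher-order differences are not addressed here.

## REFERENCES

Anonymous. Learning piecewise-smooth image structure with implicit regularization. Submission to ICLR 2027, 2026.

P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

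R. Berthier and L. Pillaud-Vivien. Incremental learning in mirror flows. arXiv:2606.23198, 2026.

K. Bleakley and J.-P. Vert. The group fused Lasso for multiple change-point detection. arXiv:1106.4199, 2011.

B. Bollobás and I. Leader. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11, 1991.

M. Burger, G. Gilboa, S. Osher, and J. Xu. Nonlinear inverse scale space methods. *Communications in Mathematical Sciences*, 4, 2006.

S. Chatterjee and S. Goswami. New risk bounds for 2D total variation denoising. *IEEE Transactions on Information Theory*, 67, 2021a.

S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Annals of Statistics*, 49, 2021b.

S. Chatterjee, A. Guntuboyina, and B. Sen. On matrix estimation under monotonicity constraints. *Bernoulli*, 24, 2018.

D. S. Fisher, J. Fröhlich, and T. Spencer. The Ising model in a random magnetic field. *Journal of Statistical Physics*, 34, 1984.

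E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 1989.

C. Huang, X. Sun, J. Xiong, and Y. Yao. Boosting with structural sparsity: A differential inclusion approach. *Applied and Computational Harmonic Analysis*, 48, 2020.

J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

C. Kirisits, E. Setterqvist, and O. Scherzer. Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. arXiv:1911.11454, 2019.

M. Łasica, S. Moll, and P. B. Mucha. Total variation denoising in $\ell^1$ anisotropy. *SIAM Journal on Imaging Sciences*, 10, 2017.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

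D. Needell and R. Ward. Near-optimal compressed sensing guarantees for total variation minimization. *IEEE Transactions on Image Processing*, 22, 2013.

F. Ortelli and S. van de Geer. Adaptive rates for total variation image denoising. *Journal of Machine Learning Research*, 21, 2020.

S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin. Sparse recovery via differential inclusions. *Applied and Computational Harmonic Analysis*, 41, 2016.

L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60, 1992.

V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani. Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. *NeurIPS*, 2016.

T. Vaškevičius, V. Kanade, and P. Rebeschini. Implicit regularization for optimal sparse recovery. *NeurIPS*, 2019.

X. Wang and H. Zhu. Generalized scalar-on-image regression models via total variation. *Journal of the American Statistical Association*, 112, 2017.

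T. Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

P. Zhao, Y. Yang, and Q.-C. He. High-dimensional linear regression via implicit regularization. *Biometrika*, 109, 2022.

## A Proof of the Upper Bound

The constants $c,C$ may change between displays but never depend on $C_1$, which is chosen last. Put
$$\rho=C_1^{-1/2},\qquad \theta=(rq^{2-d})^{1/2},\qquad \delta^2=a^2+r^{1+\nu/2}+rq^{-\nu}.$$
Thus $\rho$ is as small as we wish, and $1/n\le\theta^2\le\delta^2$ because $\nu\le d-2$.

Let $A$ average an image over the cells of $b^\circ$, and write $f^\perp=f-Af$. Define the *box norm*
$$\|f\|_\square=\min\Big\{\sum_B|c_B|:\ f=\sum_Bc_B\mathbf 1_B/\sqrt{|B|}\Big\},$$
where $B$ ranges over all boxes of voxels. If $f$ is constant on each of some disjoint boxes of volume at least $m$ and vanishes elsewhere, then
$$\|f\|_\square\le\|f\|_{L^1}/\sqrt m.\tag{7}$$
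In particular, $\|Af\|_\square\le C\|f\|_{L^1}$.

For a box $Q$ with sides $x_1,\dots,x_d$, let $J_j(f;Q)=q^{1-d}\sum|(Df)_e|$, summed over the edges inside $Q$ along axis $j$. Averaging along one axis at a time gives the Poincaré inequality
$$\|(f-\operatorname{mean}_Qf)\mathbf 1_Q\|_{L^1}\le\sum_jx_jJ_j(f;Q).\tag{8}$$

### A.1 Controlling the box norm by slack

**Lemma A.1 (Anisotropic multiscale bound).** *Let $\beta_1,\dots,\beta_d,s_*>0$ and $l_j(s)=\min\{x_j,\max(1/q,\beta_js)\}$. If $\prod_jl_j(s)\ge\theta^2s^2$ for $0<s\le s_*$, then*
$$\theta\|f\mathbf 1_Q\|_\square\le C\log q\sum_j\beta_jJ_j(f;Q)+C\|f\mathbf 1_Q\|_{L^1}/s_*.$$

*Proof.* Bisect each side of $Q$ repeatedly, as evenly as possible. Given $s$, stop along axis $j$ at the first level where all pieces have length at most $l_j(s)$. They then have length at least $l_j(s)/4$. Let $f_s$ average $f\mathbf 1_Q$ over the resulting boxes.

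These partitions are nested, at most $C\log q$ of them are distinct, and $f_s=f\mathbf 1_Q$ for small $s$. The boxes contain edges along axis $j$ only if $l_j(s)>1/q$, and then $l_j(s)\le\beta_js$. By (8),
$$\|f_{s/2}-f_s\|_{L^1}\le\|f\mathbf 1_Q-f_s\|_{L^1}\le s\sum_j\beta_jJ_j(f;Q).$$
Both $f_s$ and $f_{s/2}$ are constant on boxes of volume at least $8^{-d}\theta^2s^2$. Apply (7) and telescope over $s=s_*,s_*/2,\dots$. ∎

For the whole cube and $\beta_j=s_*=1$, we have $\prod_jl_j(s)\ge s^2q^{2-d}\ge\theta^2s^2$. Hence
$$\theta\|f\|_\square\le C\log q\,\{J(f)+\|f\|_{L^1}\}.\tag{9}$$

We need to replace $J$ by a much smaller functional. A *slack form* is
$$\Theta(f)=q^{1-d}\sum_e\{\pi_e^+(Df)_e^++\pi_e^-(Df)_e^-\},\qquad \pi_e^\pm\ge0,$$
where $(Df)_e^\pm$ are the positive and negative parts. It is sublinear and satisfies $\Theta(f)=\int\Theta(\mathbf 1_{\{f>s\}})\,ds$. Write $m(S)=\min(|S|,1-|S|)$. We call $\Theta$ *admissible* if:

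- **(S1)** $\Theta(\mathbf 1_S)\ge\frac12J(\mathbf 1_S)-Cm(S)$ for every $S$.
- **(S2)** $\pi_e^++\pi_{e'}^-\ge1-C|x_e-x_{e'}|$ for any two edges on one axis-parallel line inside a cell.
- **(S3)** Each cell has $\nu$ axes such that its interior edges along these axes satisfy $\pi_e^\pm\ge c\operatorname{dist}_e$. Here $\operatorname{dist}_e$ is the distance from $x_e$ to the nearer end of the cell along that axis.

**Proposition A.2 (Slack inequality).** *For admissible $\Theta$ and every image $f$,*
$$\theta\|f^\perp\|_\square\le C(\log q)^{d+2}\{\Theta(f)+\delta\|f^\perp\|+\delta^2\|f\|\}.\tag{10}$$

*Proof.* First let $f=\mathbf 1_S$ and abbreviate $\Theta=\Theta(\mathbf 1_S)$. Fix a cell $\mathcal C$ and put
$$\mu=\mu_{\mathcal C}(S)=\min(|\mathcal C\cap S|,|\mathcal C\setminus S|).$$
Complementing $S$ and exchanging $\pi^+$ with $\pi^-$ preserves $\Theta$, admissibility and $\|f^\perp\|_\square$. We may therefore assume $\mu=|\mathcal C\cap S|$.

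**Step 1: counting jumps.** Halve each side of $\mathcal C$. Counting voxels from the outer end of each half, cut it into $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$, truncating the last piece. Every piece with more than one voxel is at distance at least its own length from both ends of the side. Products of pieces partition $\mathcal C$ into at most $C(\log q)^d$ boxes. Let $Q$ be one of them, with sides $x_j$.

Consider a line of voxels in $\mathcal C$ along axis $j$ that meets $Q$. Let $l$ be the total length of $S$ on this line, and let $k$ be the sum of the prices $\pi_e^\pm$ of its jumps. The set $S$ meets the line in maximal runs. By (S2), at most $k+Cl$ runs touch neither end. At most two runs touch an end, and such a run has a jump inside $Q$ only if its length is at least $x_j$. The line therefore has at most $2k+C\min(1,l/x_j)$ jumps inside $Q$.

Sum over these lines with weight $q^{1-d}$. Their total weight is $|Q|/x_j$, and the weighted sum of $l$ is at most $\mu$. Thus
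$$J_j(\mathbf 1_S;Q)\le2\Theta+C\min(|Q|,\mu)/x_j.\tag{11}$$
For the set $\mathcal N$ of axes in (S3), we also have
$$x_jJ_j(\mathbf 1_S;Q)\le C\Theta\qquad(j\in\mathcal N).\tag{12}$$

**Step 2: choosing the aspect ratios.** Define $\Lambda$ and $\beta_j$ as follows.

- If $|Q|\ge\delta^2$, take $\Lambda=\delta/\sqrt{|Q|}\le1$. Set $\beta_j=x_j$ for $j\in\mathcal N$ and $\beta_j=\Lambda x_j$ otherwise.
- If $|Q|<\delta^2$, take $\Lambda=\delta^2/|Q|>1$ and $\beta_j=\min(1,\Lambda x_j)$ for all $j$.

We verify the hypothesis of Lemma A.1 with $s_*=1/\Lambda$. Let $\mathcal N'$ consist of $\mathcal N$ and two other axes. In the first case, $\prod_{\mathcal N'}\beta_j\ge\Lambda^2|Q|=\delta^2$. In the second, either every factor is one, or one equals $\Lambda x_j$ and the others satisfy $\beta_i\ge x_i$. In both cases,
$$\prod_{j\in\mathcal N'}\beta_j\ge\min(1,\delta^2)\ge r^{(\nu+2)/2}.$$

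For $s\le\min(1,s_*)$ we have $\beta_js\le x_j$, so
$$l_j(s)=\max(1/q,\beta_js)\ge(\beta_js)^{2/(\nu+2)}q^{-\nu/(\nu+2)}.$$
Use this on $\mathcal N'$ and use $l_j(s)\ge1/q$ elsewhere. The result is $\prod_jl_j(s)\ge rs^2q^{2-d}=\theta^2s^2$.

The range $1<s\le s_*$ occurs only in the first case. There $l_j(s)=x_j$ on $\mathcal N$ and $l_j(s)\ge\Lambda x_js$ on the two added axes. Hence
$$\prod_jl_j(s)\ge\delta^2s^2q^{\nu+2-d}\ge\theta^2s^2.$$

Now apply Lemma A.1. Use (12) for $j\in\mathcal N$ in the first case. For every other term use (11), noting that $\beta_j\le\min(1,\Lambda x_j)$. This gives
$$\theta\|\mathbf 1_{S\cap Q}\|_\square\le C\log q\,\{\Theta+\Lambda\min(|Q|,\mu)\}\le C\log q\,\{\Theta+\delta\sqrt\mu+\delta^2\}.$$

**Step 3: summing over boxes.** Subtracting the mean on $\mathcal C$ costs at most $\theta\sqrt\mu\le\delta\sqrt\mu$. If $m(S)\ge c_0$ for a fixed $c_0>0$, summation over boxes and cells gives
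$$\theta\|\mathbf 1_S^\perp\|_\square\le C(\log q)^{d+1}\Big\{\Theta+\delta\sum_{\mathcal C}\sqrt{\mu_{\mathcal C}(S)}+\delta^2m(S)\Big\}.\tag{13}$$

For $m(S)<c_0$, use the grid isoperimetric inequality $J(\mathbf 1_S)\ge c\,m(S)^{1-1/d}$ (Bollobás & Leader, 1991). When $c_0$ is small, (S1) then gives $m(S)\le J(\mathbf 1_S)\le4\Theta$. Applying (9) to the smaller of $S$ and its complement proves (13) in this case too.

**Step 4: integrating over levels.** For general $f$, we have $f^\perp=\int\mathbf 1_{\{f>s\}}^\perp\,ds$ and $\int m(\{f>s\})\,ds\le\|f\|$. Let $\bar f$ be the mean of $f$ on $\mathcal C$. Chebyshev's inequality gives
$$\sqrt{\mu_{\mathcal C}(\{f>s\})}\le\min\{1,\|f^\perp\|/|s-\bar f|\},$$
and the left side vanishes for $|s-\bar f|>\sqrt p\,\|f^\perp\|$. Its integral is at most $C\|f^\perp\|\log q$. Integrating (13) proves (10). ∎

### A.2 A common high-probability event

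Write $\langle f,g\rangle_n=(Xf)^\top Xg/n$, with seminorm $\|\cdot\|_n$, and set $\xi(f)=(y-Xb^\circ)^\top Xf/n$.

For the random design we use the matrix deviation inequality (Liaw et al., 2017, Theorem 1.4). For a fixed bounded set $\mathcal T$ and $s\ge1$, with probability at least $1-2e^{-s^2}$,
$$\sup_{f\in\mathcal T}\big|\|f\|_n-\|f\|\big|\le\frac C{\sqrt n}\Big\{\operatorname{width}(\mathcal T)+s\sup_{f\in\mathcal T}\|f\|\Big\}.\tag{14}$$
Here $\operatorname{width}(\mathcal T)=\mathbb E\sup_{f\in\mathcal T}|Z^\top f|/\sqrt p$ with $Z\sim N(0,I_p)$. There are at most $p^2$ boxes, so the unit ball of $\|\cdot\|_\square$ has width at most $C\sqrt{\log q}$.

**Lemma A.3.** *Let $\chi=C_0\sqrt{(\log q)/n}$ for a sufficiently large constant $C_0$. With probability at least $1-1/q$, we have $\|y\|_2^2\le Cn$ and, for all $f,g$,*
$$|\langle f,g\rangle_n-\langle f,g\rangle|\le\chi\|f\|_\square\|g\|_\square,\tag{15}$$
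$$|\xi(f)|\le\chi\|f\|_\square+2a\|f\|_n,\tag{16}$$
$$\|f\|\le2\|f\|_n+\chi\|f\|_\square.\tag{17}$$

*Proof.* Note that $n\ge C_1\log q$. Bernstein's inequality and a union bound prove (15) for pairs of normalized box indicators, and bilinearity extends it to all images. Bernstein's inequality also gives $\|b^\star-b^\circ\|_n\le2a$.

Conditional on $X$, a union bound over normalized boxes gives $|\varepsilon^\top Xf|/n\le\chi\|f\|_\square$, and (16) follows. A $1/2$-net of the sphere gives $\|\varepsilon\|_2^2\le Cn$, hence the bound on $y$.

Finally, apply (14) to $\{f:\|f\|=1,\ \chi\|f\|_\square\le1\}$ with $s=C\sqrt{\log q}$. This set has width at most $C\sqrt n/C_0$, so $\|f\|_n\ge1/2$ on it. Homogeneity proves (17). In denoising, (15) and (17) are immediate. ∎

We work on this event for the rest of Appendix A. Since $\chi=C_0\rho\theta(\log q)^{-d-2}$, we have $\chi\le\delta$ for small $\rho$.

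### A.3 The dual variable of discrete GD

For an edge vector $z$, put $\varphi(z)=qD^\top z$. This image has mean zero and satisfies $\langle\varphi(z),f\rangle=q^{1-d}z^\top Df$. Call $z$ *feasible* if $|z_e|\le\omega_e$ for all $e$. Then $J(f)$ is the maximum of $\langle\varphi(z),f\rangle$ over feasible $z$.

Define
$$\Delta=\frac{4\eta q^{1-d}}L\le\frac1n,\quad \tau_t=t\Delta,\quad z_t=-\frac{4\eta}L\sum_{i<t}g_i,\quad \varphi_t=\varphi(z_t),\quad h_t=b_t-b^\circ.$$
The stopping window is $\tau_*\le\tau_t\le2\tau_*$. All indices below satisfy $\tau_t\le2\tau_*$.

The residual is orthogonal to $X\mathbf 1$, and $D^\top P=0$. Therefore $D^\top g_i=X^\top(Xb_i-y)/n$, and
$$\langle\varphi_t,f\rangle=\Delta\sum_{i<t}\frac{(y-Xb_i)^\top Xf}n=\Delta\sum_{i<t}\{\xi(f)-\langle h_i,f\rangle_n\}.\tag{18}$$

**Lemma A.4 (Finite-step duality).** *The loss $\mathcal L(w_t)$ is nonincreasing, and $z_t/(1+\iota)$ is feasible for a fixed $\iota=C/n$. Moreover,*
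$$J(b_t)\le\langle\varphi_t,b_t\rangle+C/n\le C(\tau_t+1/n),\tag{19}$$
$$\Delta\sum_{s\le i<t}g_i^\top(w_i-Db^\circ)\le\langle\varphi_t-\varphi_s,b^\circ\rangle+C/n,\tag{20}$$
$$\|h_t\|+\|h_t\|_n\le C,\qquad \chi\|h_t\|_\square\le C\rho.\tag{21}$$

*Proof.* **Step 1: descent.** Since $\widetilde XP=0$, the Hessian of $\mathcal L$ has norm at most $\gamma$. Hence $\|\nabla\mathcal L\|_2^2\le2\gamma\mathcal L$. Also $\mathcal L(0)\le C$. Put
$$M_t=\sum_e(u_{t,e}^2+v_{t,e}^2),\qquad \Gamma_t=\sum_e(u_{t,e}^2+v_{t,e}^2)g_{t,e}^2.$$
We have $M_0\le2dp\,e^{-L}\le C$, and (3) gives
$$M_{t+1}-M_t=-4\eta g_t^\top w_t+4\eta^2\Gamma_t.\tag{22}$$

We prove by induction that $\mathcal L(w_{t+1})\le\mathcal L(w_t)-2\eta\Gamma_t$. Suppose this holds before $t$. Then $\|g_t\|_\infty\le C\sqrt\gamma$ and $2\eta\sum_{i<t}\Gamma_i\le\mathcal L(0)$. Convexity gives $-g_i^\top w_i\le\mathcal L(0)$, so (22) yields $M_t\le CLq^{d-1}$. For small $c_1$, it follows that $\eta\|g_t\|_\infty\le1/4$ and $\eta\gamma M_t\le1/13$. Coordinatewise,
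$$w_{t+1}-w_t=-4\eta(u_t^2+v_t^2)g_t+4\eta^2w_tg_t^2.$$
Expanding the quadratic loss gives
$$\mathcal L(w_{t+1})-\mathcal L(w_t)\le-3\eta\Gamma_t+\tfrac{25}2\gamma\eta^2M_t\Gamma_t\le-2\eta\Gamma_t.$$
This closes the induction. In particular, $\|y-Xb_t\|_2\le C\sqrt n$ and $\|b_t\|_n\le C$.

**Step 2: feasibility and complementarity.** For $|x|\le1/2$, we have $-2x-2x^2\le2\log(1-x)\le-2x$. Also $8\eta^2\sum_{i<t}\|g_i\|_\infty^2\le Cc_1\le1$. Consequently
$$L(z_{t,e}-\omega_e)-1\le\log u_{t,e}^2\le L(z_{t,e}-\omega_e),$$
and the same holds for $v_{t,e}$ with $-z_{t,e}$ in place of $z_{t,e}$. The lower bounds give
$$|z_{t,e}|\le\omega_e+C\log(Lq)/L\le\omega_e+C/n.$$

Put $\bar M_t=q^{1-d}\sum_e\omega_e(u_{t,e}^2+v_{t,e}^2)$. The upper bounds and the inequality $x\log x\ge-x\log q-1/q$ give
$$q^{1-d}z_t^\top w_t\ge(1-1/n)\bar M_t-C/n.$$
Next, $Db_t=w_t-Pw_t$, and (4) implies
$$q^{1-d}\|Pw_t\|_1\le q^{1-d}\sqrt{2dp\,\mathcal L(0)/\gamma}\le C/n.$$
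Hence $J(b_t)\le\bar M_t+C/n$ and $\langle\varphi_t,b_t\rangle\ge(1-1/n)\bar M_t-C/n$. By (18), $\langle\varphi_t,b_t\rangle\le C\tau_t$. These facts give $\bar M_t\le C$ and (19).

**Step 3: energy and boundedness.** By (22), the left side of (20) equals
$$\frac{q^{1-d}}L\Big(M_s-M_t+4\eta^2\sum_{s\le i<t}\Gamma_i\Big)+\langle\varphi_t-\varphi_s,b^\circ\rangle.$$
The first term is at most $C/L$, which proves (20).

Finally, $\|h_t\|_n\le C$ and $J(h_t)\le C$. By (9), $\chi\|h_t\|_\square\le C\rho(1+\|h_t\|)$. Insert this into (17) and take $\rho$ small to obtain (21). ∎

If $\delta$ exceeds a fixed positive constant, (21) already proves Theorem 1. We therefore assume that $\delta$ is sufficiently small.

### A.4 Slack along the path

Put $\psi_t=A\varphi_t/(1+\iota)$.

**Lemma A.5.** *We have $J(Af)\le J(f)$ for every $f$. In each case of Theorem 1, the indices split into at most $C$ consecutive windows, each with an admissible slack form satisfying*
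$$\Theta(f)\le J(f)-\langle\psi_t,f\rangle\quad\text{for all } f \text{ and all } t \text{ in the window.}\tag{23}$$

*Proof.* **Step 1: coarse fluxes.** Assign a number to each face between two cells, and assign zero to faces on the boundary of the cube. Give this number to every edge crossing the face. Along each axis inside a cell, interpolate linearly between the two opposite faces. We call the resulting edge vector $\hat z$ a *coarse flux*. On each cell, $\varphi(\hat z)$ is constant and equals minus the sum of the $d$ slopes.

Given a feasible $z$, take as face values its averages over the faces. The resulting $\hat z$ is feasible, because $\omega$ is concave and $\omega_e$ is constant on each face. The images $\varphi(\hat z)$ and $\varphi(z)$ have equal sums on each cell, so $\varphi(\hat z)=A\varphi(z)$. Duality now gives $J(Af)\le J(f)$. Also, each $\psi_t$ is represented by a feasible coarse flux, and hence $\|\psi_t\|_\infty\le C$.

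**Step 2: nearby representations.** By (15), $\|f\|_n\le C\|f\|$ whenever $f=Af$. Equation (18) then gives $\|\psi_t-\psi_s\|\le C|\tau_t-\tau_s|$.

Take feasible coarse fluxes $\hat z_s$ and $\hat z'$ representing $\psi_s$ and $\psi_t$. Multiplying $\hat z'-\hat z_s$ by the face areas gives a flow on the graph of cells. Cancel its directed cycles. This preserves every net outflow and moves each face value toward zero without changing its sign. The remaining flow is acyclic, so it carries at most $\|\psi_t-\psi_s\|_{L^1}$ through any face.

Divide by the face areas and add $\hat z_s$. The resulting coarse flux $\hat z_t$ represents $\psi_t$. It is feasible because each face value lies between those of $\hat z_s$ and $\hat z'$. Moreover,
$$\|\hat z_t-\hat z_s\|_\infty\le C|\tau_t-\tau_s|.\tag{24}$$

**Step 3: the slack form.** Choose windows of constant length in $\tau$, short enough that (24) is at most $1/4$ when $s$ is the first index of the window. Use $\hat z_0=0$. On each window set
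$$\pi_e^\pm=\min_t(\omega_e\mp\hat z_{t,e}).$$
Then (23) holds and $\pi_e^\pm\ge\omega_e\mp\hat z_{s,e}-1/4$. This gives (S1), because $\psi_s$ is bounded and has mean zero. It gives (S2), because $\hat z_s$ has bounded slopes.

For $\nu=0$, (S3) is empty. For the tapered profile, $\omega$ exceeds its chord over a cell side $[x^-,x^+]$ by $(x-x^-)(x^+-x)$. Since $|\hat z_{t,e}|$ lies below that chord, (S3) holds along every axis.

**Step 4: the cuboid.** Let $\omega\equiv1$ and let $\mathcal C_0$ be the distinguished cell. Every other cell has a face on the boundary of the cube. The flux vanishes on that face, so (S3) holds along its normal axis. In the first window, $|\hat z_{t,e}|\le1/4$, so (S3) also holds for $\mathcal C_0$. It remains to treat $\mathcal C_0$ in later windows.

The image $b^\circ$ has $L^1$ distance at least $c$ from the constants. By (8) and (19), $\|h_i\|\ge c$ whenever $\tau_i\le\tau'$, where $\tau'$ is a small constant less than the length of the first window. By (17) and (21), $\|h_i\|_n\ge c$ at those times. For all $i$, (16) and (21) give
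$$g_i^\top(w_i-Db^\circ)=\|h_i\|_n^2-\xi(h_i)+\gamma\|Pw_i\|_2^2\ge\|h_i\|_n^2-C(\rho+\delta).$$
For small $\rho$ and $\delta$, (20) therefore yields $\langle\psi_s,b^\circ\rangle\ge c$ whenever $\tau_s\ge\tau'$.

Since $\psi_s$ has mean zero, it follows that $|\psi_s|\ge c$ on $\mathcal C_0$. Along some axis, the two face values of $\hat z_s$ must then differ by at least a constant $c'>0$. Shorten the later windows so that (24) is at most $c'/2$. For either sign, $1\mp\hat z_t$ is then at least $c'/2$ on one of these faces and nonnegative on the other. Linear interpolation proves (S3). ∎

### A.5 Proof of Theorem 1

The slack used by the iterate is
$$B_t=J(b_t)-\langle\psi_t,b_t\rangle\ge0.$$
For the form $\Theta$ of any window, Proposition A.2 reads
$$\chi\|f^\perp\|_\square\le C\rho\{\Theta(f)+\delta\|f^\perp\|+\delta^2\|f\|\}.\tag{25}$$

**Step 1: an energy inequality for the within-cell error.** Let $H_t=\Delta\sum_{i<t}h_i$ and $U_t=H_t^\perp$. Define
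$$\zeta_t(f)=\tau_t\xi(f)-\langle AH_t,f\rangle_n.$$
If $Af=0$, then (15), (16) and (21) give
$$|\zeta_t(f)|+\Delta^{-1}|(\zeta_{t+1}-\zeta_t)(f)|\le C(\chi\|f\|_\square+\delta\|f\|_n).\tag{26}$$
We have $b_t^\perp=h_t^\perp$, and $\langle\psi_t,b_t\rangle$ differs from $\langle\varphi_t,Ab_t\rangle$ by at most $C/n$. Hence (18) and (19) imply
$$B_t\le\zeta_t(h_t^\perp)-\langle U_t,h_t^\perp\rangle_n+C/n.\tag{27}$$

Multiply by $\Delta$ and sum, using the identities
$$\Delta\sum_{i<t}\langle U_i,h_i^\perp\rangle_n=\tfrac12\|U_t\|_n^2-\tfrac12\Delta^2\sum_{i<t}\|h_i^\perp\|_n^2,$$
$$\Delta\sum_{i<t}\zeta_i(h_i^\perp)=\zeta_t(U_t)-\sum_{i<t}(\zeta_{i+1}-\zeta_i)(U_{i+1}).$$
The term containing $\Delta^2$ is at most $C/n$. Let $\bar t=\lfloor2T\rfloor$ and
$$\bar B=\Delta\sum_{t<\bar t}B_t,\qquad W=\max_{t\le\bar t}\|U_t\|_n,\qquad N=\chi\max_{t\le\bar t}\|U_t\|_\square.$$
By (26), $\bar B+W^2\le C(N+\delta W+\delta^2)$. Absorbing the term $\delta W$ gives
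$$\bar B+W^2\le C(N+\delta^2).\tag{28}$$

**Step 2: closing the inequality.** Let $f=\Delta\sum_{s\le i<t}b_i$, with all summation indices in one window. Then $f^\perp=U_t-U_s$ and $\|f\|\le C$. Sublinearity and (23) give $\Theta(f)\le\bar B$. By (25) and (17),
$$\chi\|U_t-U_s\|_\square\le C\rho\{\bar B+\delta W+\delta\chi\|U_t-U_s\|_\square+\delta^2\}.$$
After absorption and (28), the left side is at most $C\rho(N+\delta^2)$. Each $U_t$ is a sum of at most $C$ such increments, so $N\le C\rho(N+\delta^2)$. For small $\rho$, we conclude that
$$\bar B+W^2\le C\delta^2.\tag{29}$$

**Step 3: individual iterates.** Put $Y_t=\|h_t\|+\|h_t\|_n$, so that $\|h_t^\perp\|_n\le CY_t$. Equations (26), (27) and (29) give
$$B_t\le C\chi\|h_t^\perp\|_\square+C(\delta Y_t+\delta^2).$$
Conversely, (25) gives $\chi\|h_t^\perp\|_\square\le C\rho(B_t+\delta Y_t+\delta^2)$. Also $\chi\|Ah_t\|_\square\le C\delta Y_t$. Combining these bounds with (16), we get
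$$\chi\|h_t\|_\square+|\xi(h_t)|\le C(\delta Y_t+\delta^2).\tag{30}$$
Since $\delta$ is small, (17) now gives $Y_t\le4\|h_t\|_n+C\delta^2$.

For $i<t$, convexity and monotonicity of the loss imply
$$g_i^\top(w_i-Db^\circ)\ge\mathcal L(w_t)-\mathcal L(Db^\circ)\ge\tfrac12\|h_t\|_n^2-\xi(h_t).$$
Let $G_s=J(b^\circ)-\langle\psi_s,b^\circ\rangle$. By feasibility, the right side of (20) is at most $G_s+C/n$. Whenever $\tau_t-\tau_s\ge1$, we therefore have $Y_t^2\le64G_s/(\tau_t-\tau_s)+C(\delta Y_t+\delta^2)$, and so
$$Y_t^2\le\frac{128\,G_s}{\tau_t-\tau_s}+C\delta^2.\tag{31}$$

**Step 4: the bias disappears in bounded time.** We have $G_0=J(b^\circ)\le3d\kappa^{-2}$. By (29), there is an index $s$ with $\tau_*-2\le\tau_s\le\tau_*-1$ and $B_s\le C\delta^2$. Apply (31) between $0$ and $s$. By the choice of $\tau_*$ and the smallness of $\delta$,
$$\|h_s\|^2\le\kappa^{d+2}/32+C\delta^2\le\kappa^{d+2}/16.$$
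Thus $\|Ah_s\|_\infty\le\kappa/4$. Every nonzero jump of $b^\circ$ appears in $Ab_s$ with the same sign and at least half the size.

In the representation
$$J(f)-\langle\psi_s,f\rangle=q^{1-d}\sum_e\{\omega_e|(Df)_e|-\hat z_{s,e}(Df)_e\},$$
each summand is nonnegative. Comparing summands gives
$$G_s\le2\{J(Ab_s)-\langle\psi_s,Ab_s\rangle\}\le2B_s\le C\delta^2.$$
Apply (31) again, now from $s$ to any $t$ with $\tau_t\ge\tau_*$. We obtain $\|h_t\|^2\le C\delta^2$. Since $\|b_t-b^\star\|\le\|h_t\|+a$, this proves (6). ∎

## B Proof of the Lower Bound

As in the noise-barrier argument of Bellec (2018), we show that small error would force $\lambda$ to be both large and small. Throughout, $q$ is large, and each event used has probability tending to one.

Let $\widehat b$ be a minimizer in (1). Put $h=\widehat b-b^\star$, $\widehat\varepsilon=y-X\widehat b$ and $\widehat\sigma=\|\widehat\varepsilon\|_2/\sqrt n$. Suppose for contradiction that $\|h\|\le R$, where $R^2$ is the claimed lower bound.

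Optimality provides a feasible $z$, equal to $\omega_e\operatorname{sign}(D\widehat b)_e$ on the jumps of $\widehat b$, such that $\widehat\varphi=\varphi(z)$ satisfies
$$\lambda\langle\widehat\varphi,f\rangle=\widehat\varepsilon^\top Xf/n\quad\text{for all }f,\qquad \|\widehat\varphi\|_\infty\le Cq.\tag{32}$$

Choose a level $s$ inside the range of $b^\star$ and at distance at least $c$ from all its values. Let $S^\star=\{b^\star>s\}$ and $S=\{\widehat b>s\}$. Then $|S\triangle S^\star|\le CR^2$, $J(\mathbf 1_{S^\star})\ge c$ and $\langle\widehat\varphi,\mathbf 1_S\rangle=J(\mathbf 1_S)$. Changing one voxel changes either side of the last identity by at most $Cq/p$. Hence
$$\langle\widehat\varphi,\mathbf 1_{S^\star}\rangle\ge J(\mathbf 1_{S^\star})-CqR^2.\tag{33}$$

### B.1 Gaussian design

Put $\ell=\log q$, $r_0=q^{d-2}/n$ and $\lambda_0=e^{-\sqrt q}$, so that $R^2=r_0\ell^{-3d-2}$.

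**Step 1: the residual is nearly orthogonal to the true region.** We claim that, uniformly over the minimizers under consideration,
$$|\widehat\varepsilon^\top X\mathbf 1_{S^\star}|/n\le CR\widehat\sigma+C\lambda_0^2.\tag{34}$$

Let $f_0=\mathbf 1_{S^\star}/\|\mathbf 1_{S^\star}\|$. We may assume that $\varepsilon$, $y$ and $Xf_0$ have Euclidean norm at most $C\sqrt n$. Since $R\to0$, (8) gives $J(\widehat b)\ge c$. Comparison with $b=0$ then gives $\lambda\le C$.

For fixed $(\beta,\lambda)\in[-R,R]\times[\lambda_0,C]$, consider
$$\min_{f:\,\langle f,f_0\rangle=0}\ \frac{\|\varepsilon-\beta Xf_0-Xf\|_2^2}{2n}+\lambda J(b^\star+\beta f_0+f).$$
Its residual $\varepsilon_{\beta,\lambda}$ is unique, and equals $\widehat\varepsilon$ when $\beta=\langle h,f_0\rangle$. It depends only on $\varepsilon-\beta Xf_0$ and on the restriction of $X$ to the orthogonal complement of $f_0$. Conditional on these, $Xf_0$ is Gaussian with mean $-\beta(\varepsilon-\beta Xf_0)/(\sigma^2+\beta^2)$ and covariance at most $I_n$. Outside an additional event of probability at most $2e^{-12\sqrt q}$,
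$$|\varepsilon_{\beta,\lambda}^\top Xf_0|\le\|\varepsilon_{\beta,\lambda}\|_2(CR\sqrt n+5q^{1/4}).$$
Here $q^{1/4}\le R\sqrt n$ because $d\ge3$. Take a union bound over a $\lambda_0^5$-net of the parameter rectangle, which has at most $Ce^{10\sqrt q}$ points.

Comparison with $f=0$ shows that every minimizer of these problems has variation at most $C/\lambda_0$ and residual norm at most $C\sqrt n$. The objectives for two parameter pairs within distance $\lambda_0^5$ thus differ by at most $C\lambda_0^4$ at either minimizer. By strong convexity in $Xf$, their residuals differ by at most $C\lambda_0^2\sqrt n$. This proves (34).

**Step 2: the penalty cannot be small relative to the residual.** By (32), $\|X^\top\widehat\varepsilon\|_\infty\le C\lambda qn/p$. Since $n\le p/2$, the smallest singular value of the Gaussian matrix $X^\top$ is at least $c$. Hence $\|X^\top\widehat\varepsilon\|_\infty\ge c\|\widehat\varepsilon\|_2/\sqrt p$, and
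$$\lambda\ge c\widehat\sigma\sqrt{r_0}.\tag{35}$$

For $n\le q^{d-1}$, an estimate of the type proved by Gluskin (1989) improves this to
$$\lambda\ge c\widehat\sigma\sqrt{r_0\ell}.\tag{36}$$
Indeed, for a fixed unit vector $x\in\mathbb R^n$,
$$\mathbb P\{\sqrt p\,\|X^\top x\|_\infty\le\sqrt\ell\}\le\exp(-pq^{-2/3})\le\exp(-nq^{1/3}).$$
A $1/(2\sqrt n)$-net of the sphere has at most $e^{Cn\ell}$ points, and all columns of $\sqrt pX$ have norm at most $2\sqrt n$. Thus $\sqrt p\,\|X^\top x\|_\infty\ge\sqrt\ell-1$ for all unit $x$, proving (36).

If $n\ge q^{d-1}$, then $qR^2\to0$. Equations (32)–(35) give
$$c\lambda\le C\lambda(R/\sqrt{r_0}+\lambda_0),$$
a contradiction. We now assume $n<q^{d-1}$.

**Step 3: removing small contours.** Here (33) is too weak. We use contour counting and coarse-graining, in the spirit of Fisher et al. (1984).

Call two edges adjacent if they belong to a common elementary square of the grid graph. A *contour* is a connected component of the support of $D\mathbf 1_S$. The restriction of $D\mathbf 1_S$ to a contour has zero circulation around every elementary square. It therefore equals $Df_i$ for an image $f_i$.

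Call a contour *small* if it has fewer than $\ell$ edges. It then lies in a box with at most $C\ell$ voxels per side. The complement of this box is connected, so we may take $f_i=0$ there. Then $|f_i|\le\ell$.

Every small contour touches $S\triangle S^\star$. Otherwise all its edges would cross cell faces, making $f_i$ constant on each cell and hence zero. There are thus at most $CpR^2$ small contours, and each voxel lies in at most $C\ell^d$ of their boxes. For $f=\mathbf 1_S-\sum_{\rm small}f_i$, it follows that
$$\|f-\mathbf 1_{S^\star}\|^2\le C\ell^{3d+2}R^2=Cr_0,\qquad \|f-\mathbf 1_{S^\star}\|_{L^1}\le C\ell^{d+1}R^2\to0.$$
By (8), $J(f)\ge c$. Since $Df$ is a restriction of $D\mathbf 1_S$, we still have $\langle\widehat\varphi,f\rangle=J(f)$.

**Step 4: large contours have small width.** For $k\ge cq^{d-1}$, let $\mathcal T_k$ be the deterministic set of images $g=f'-\mathbf 1_{S^\star}$ such that:

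- $\|g\|^2\le Cr_0$;
- $Df'$ has exactly $k$ nonzero entries, all equal to $\pm1$;
- each component of the support of $Df'$ has at least $\ell$ edges.

There are at most $C^k$ possibilities for $Df'$. To see this, note that the adjacency graph has bounded degree. A component of size $k'\ge\ell$ has at most $dp\le C^{k'}$ choices of root, and at most $C^{k'}$ choices of shape and signs. There are at most $2^k$ lists of component sizes.

Put $J_k=kq^{1-d}$. Every $g\in\mathcal T_k$ satisfies $\|Dg\|_2^2\le Ck$ and $J(g)\le CJ_k$. Bisect the cube repeatedly until the blocks have side $l\asymp\ell^{1/3}$ voxels, and let $\bar g$ be the block average of $g$.

The part $g-\bar g$ depends only on $Df'$. The $L^2$ Poincaré inequality on the blocks gives $\|g-\bar g\|^2\le Cl^2k/p$. These parts therefore form a set of width at most
$$C\sqrt k\cdot l\sqrt{k/p}=Clq^{d/2-1}J_k.$$
For the other part, telescope over the coarser bisection levels using (7) and (8). The sum is geometric because $d\ge3$, and it gives
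$$\|\bar g\|_\square\le\|g\|+C(q/l)^{d/2-1}J_k.$$
Combining the two parts,
$$\operatorname{width}(\mathcal T_k)\le Cq^{d/2-1}J_k\big(l+\sqrt{\ell/l}\big)\le Cq^{d/2-1}\ell^{1/3}J_k.$$

Apply (14) with $s=\sqrt n$ and take a union bound over $k\le dp$. For the image $f$ from Step 3, we obtain
$$\|f-\mathbf 1_{S^\star}\|_n\le C\sqrt{r_0}\,\ell^{1/3}J(f).$$
Finally, (32), (34) and (36) give
$$\lambda J(f)=\frac{\widehat\varepsilon^\top Xf}n\le C\widehat\sigma\sqrt{r_0}\,\ell^{1/3}J(f)+C\lambda_0^2\le C(\ell^{-1/6}+\lambda_0)\,\lambda J(f).$$
This is impossible for large $q$, which proves part 1. ∎

### B.2 Denoising

Now (32) reads $\lambda\widehat\varphi=\varepsilon-h$. Take $R^2=c_2q^{-3/2}$ for $d=2$ and $R^2=c_2q^{-2}$ for $d\ge3$, with $c_2$ small. In both cases $qR^2\to0$ and $pR^2\to\infty$. We may therefore assume $|\langle\varepsilon,\mathbf 1_{S^\star}\rangle|\le R$, and (33) gives $\lambda\le CR$.

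If $d\ge3$, then
$$\sigma/2\le\|\varepsilon\|\le R+Cq\lambda\le C\sqrt{c_2},$$
a contradiction for small $c_2$.

If $d=2$, fix a cell face on the boundary of $S^\star$. The adjacent line of pixels outside $S^\star$ contains order $\sqrt q$ disjoint segments of $\lfloor\sqrt q\rfloor$ pixels each. Let $E$ be the union of those segments whose noise sum is positive. By the law of large numbers,
$$\langle\varepsilon,\mathbf 1_E\rangle\ge cq^{-5/4}.$$

Adding a segment to $S^\star$ moves its part of the boundary by one pixel, changes the corresponding weights by at most $1/q$, and creates at most two further boundary edges. Thus $J(\mathbf 1_{S^\star\cup E})\le J(\mathbf 1_{S^\star})+Cq^{-1/2}$. Feasibility and (33) give $\langle\widehat\varphi,\mathbf 1_E\rangle\le Cq^{-1/2}$. Since $\|\mathbf 1_E\|\le q^{-1/2}$,
$$cq^{-5/4}\le\langle h,\mathbf 1_E\rangle+\lambda\langle\widehat\varphi,\mathbf 1_E\rangle\le CRq^{-1/2}=C\sqrt{c_2}\,q^{-5/4}.$$
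This is again a contradiction for small $c_2$, which proves part 2. ∎
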